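# Set-based MPC for discrete-time LTI systems: the minimal control horizon under polytopic constraints and a counterexample under convex ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The layered set-based model predictive controller of Anderson et al. aims at the maximal domain of attraction with a short horizon $N$, assuming that the $N$-step controllable set is contractive. This paper determines the horizon that the controller needs for controllable systems with polytopic constraints, without that assumption. If the artificial equilibria and setpoints are strictly admissible, every setpoint is stabilized from the maximal domain if and only if $N$ is at least the controllability index, whichever minimizers are applied. If boundary equilibria are allowed, the exact threshold for all setpoints and weights, with suitably chosen minimizers, is a mobility index, which is unbounded even for second order systems. Polytopes cannot be replaced by compact convex sets. We construct one plant with six states that satisfies the contractivity assumption and for which, for every $N\ge3$ and all weights, each outer layer traps a closed-loop trajectory.

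## 1. Introduction

In Model Predictive Control (MPC), a longer horizon enlarges the domain of attraction but increases the on-line effort. Several formulations avoid this trade-off by computing sets off-line. A sequence of controllable sets is used as terminal constraint in [3]. Maximal terminal sets are matched with polyhedral terminal costs in [4], and with quadratic ones, when a semidefinite program is feasible, in [5]. These designs address a fixed setpoint.

Setpoint changes are handled by the *MPC for Tracking* (MPCT) [6, 7, 8], which optimizes over an artificial equilibrium. With a terminal equality constraint, it converges when the horizon is at least the controllability index and the artificial equilibria are strictly admissible [7, Theorem 1]. Its domain of attraction, however, is only the $N$-step controllable set $S_N$ to the equilibria.

Anderson, D'Jorge, González, Ferramosca and Actis [1] combine both ideas. They split the maximal controllable set into layers, minimize the squared distance to the next layer, and apply the MPCT in $S_N$. The state must *enter* the next layer, whereas the usual Lyapunov argument shows only that it approaches it. In line with the finite-time results of [2], this is handled by assuming that $S_N$ is contractive in one step [1, Assumption 3.4].

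Here we show that this assumption is neither necessary nor sufficient, and we find what replaces it.

- The assumption fails for underactuated plants with invertible dynamics whenever a certain extremal trajectory avoids the state constraints and ends at a strictly admissible equilibrium (Proposition 2.4). The quadrotor of [1] is such a plant.
- For polytopic constraints and strictly admissible equilibria, it can be deleted. The minimal horizon is then exactly the controllability index $\nu$ (Corollary 3.10).
- For polytopic constraints and the whole equilibrium set, as used in [1], a mobility index $\mu\ge\nu$ takes over. Below $\mu$ the controller fails for some setpoint and offset weight. From $\mu$ on it works with a suitable choice of minimizers, and from $\mu+\nu$ on with every choice (Theorem 3.9).
- For general compact convex constraints, the controller can fail for every $N\ge 3$, even with contractivity and strictly admissible equilibria (Theorem 4.1). Hence [1, Theorem 3.8] does not hold in its stated generality.

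Contraction over several steps is a known notion [9, 10], and our main tool is Hoffman's error bound [11]. The new step is to use this bound to deform a closed-loop trajectory, *without changing its cost*, into one that ends in the target set.

Section 2 recalls the controller and examines the contractivity assumption. Section 3 determines the minimal horizon. Section 4 contains two applications and the counterexample, and Section 5 concludes.

### 1.1. Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_P^2:=x^\top Px$. As in [1], $d_P(x,\Omega):=\min_{y\in\Omega}\|x-y\|_P^2$ is a *squared* distance. For $\Omega\subseteq D$, the interior of $\Omega$ relative to $D$ is $\operatorname{int}_D\Omega$. A polytope is a bounded intersection of finitely many closed half-spaces. The letter $C$ denotes a positive constant that may change from line to line.

## 2. Problem statement and preliminaries

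We study the constrained system

$$x(i+1)=Ax(i)+Bu(i),\qquad x(i)\in\mathcal X\subset\mathbb R^n,\quad u(i)\in\mathcal U\subset\mathbb R^m. \tag{2.1}$$

The following assumption holds throughout.

**Assumption 2.1.** *The pair $(A,B)$ is controllable and $\operatorname{rank}B=m$. The sets $\mathcal X$ and $\mathcal U$ are compact and convex, with the origin in their interiors.*

A trajectory of length $k$ has states $x_0,\dots,x_k$ and inputs $u_0,\dots,u_{k-1}$. It is *admissible* if all of them satisfy the constraints. Let $\mathcal R_k:=\operatorname{im}[B,AB,\dots,A^{k-1}B]$. The *controllability index* $\nu$ is the least $k$ with $\mathcal R_k=\mathbb R^n$.

The equilibrium states form the subspace $\mathcal M:=\{e:(A-I)e\in\operatorname{im}B\}$, which has dimension $m$ by controllability. Each $e\in\mathcal M$ has a unique equilibrium input $u_e$, which is linear in $e$. We call $e$ *strictly admissible* if $(e,u_e)\in\operatorname{int}(\mathcal X\times\mathcal U)$. Set

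$$\mathcal X_s:=\{e\in\mathcal M:(e,u_e)\in\mathcal X\times\mathcal U\},\qquad \mathcal E:=\sigma\mathcal X_s,\quad 0<\sigma\le1.$$

Setpoints and artificial equilibria range over $\mathcal E$, which is a neighborhood of the origin in $\mathcal M$. The choice in [1] is $\sigma=1$. The usual choice for the MPCT is $\sigma<1$, arbitrarily close to one [7, 8], and it makes every point of $\mathcal E$ strictly admissible.

**Definition 2.2 (Invariant and controllable sets).** *A set $\Omega\subseteq\mathcal X$ is a control invariant set (CIS) if each of its points has an admissible successor in $\Omega$. Its input set is*

$$\Psi(\Omega):=\{u\in\mathcal U: Ax+Bu\in\Omega\text{ for some }x\in\Omega\}.$$

*The set $S_k(\Omega)$ consists of the initial states of admissible trajectories of length $k$ ending in $\Omega$. We put $S_k:=S_k(\mathcal E)$ and $S_\infty:=\bigcup_kS_k$.*

The $S_k$ are nested compact convex CIS. Since $\mathcal R_\nu=\mathbb R^n$, any two states close enough to a strictly admissible equilibrium are joined by an admissible trajectory of length $\nu$. In particular,

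$$e\in\mathcal E\text{ strictly admissible}\quad\Longrightarrow\quad e\in\operatorname{int}S_\nu. \tag{2.2}$$

### 2.1. The set-based MPC

Fix a horizon $N\ge1$, positive definite weights $Q,R,T$ and a setpoint $x^*\in\mathcal E$. The controller has two modes [1, Properties 3.2 and 3.3]. Both minimize over admissible trajectories of length $N$ starting at the current state $x$, and apply the first input.

In the outer layer $L_{kN}:=S_{(k+1)N}\setminus S_{kN}$, $k\ge1$, the target is $\Omega=S_{kN}$ and the problem is

$$V(x):=\min_{x_N\in\Omega}\ \sum_{j=0}^{N-1}\ell(x_j,u_j),\qquad \ell(x,u):=d_Q(x,\Omega)+d_R(u,\Psi(\Omega)). \tag{2.3}$$

In $S_N$ the problem is the MPCT

$$J(x):=\min_{x_N=e\in\mathcal E}\ \sum_{j=0}^{N-1}\big(\|x_j-e\|_Q^2+\|u_j-u_e\|_R^2\big)+\|e-x^*\|_T^2. \tag{2.4}$$

Problem (2.3) often has many minimizers, so our statements specify which of them may be applied.

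### 2.2. Contractivity and underactuation

**Definition 2.3 (Contractive CIS [1]).** *The set $S_k$ is contractive if each of its points has an admissible successor in $\operatorname{int}_{S_\infty}S_k$.*

The double integrator on which this property is verified in [1] has two inputs for two states. With fewer inputs there is an obstruction.

**Proposition 2.4 (Failure of contractivity).** *Let $A$ be invertible and let $q\neq0$ satisfy $q^\top B=0$. Suppose that a strictly admissible $e\in\mathcal E$ maximizes $q^\top x$ over $\mathcal E$. For $0\le j<N$, let $u_j$ minimize $q^\top A^{N-j}Bu$ over $\mathcal U$, and let $x_0,\dots,x_N=e$ be the trajectory with these inputs. If it lies in $\operatorname{int}\mathcal X$, then $S_N$ is not contractive.*

*Proof.* Put $f(x):=q^\top A^{N+1}x$, a nonzero functional. If inputs $v_0,\dots,v_N$ steer $y$ to $\tilde e\in\mathcal E$, then

$$f(y)=q^\top\tilde e-\sum_{j=0}^{N-1}q^\top A^{N-j}Bv_j,$$

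because $q^\top Bv_N=0$. The same identity holds for $x_0$, whose trajectory can be prolonged by resting at $e$. Hence $x_0\in S_N$ maximizes $f$ over $S_{N+1}$.

By (2.2) and the hypothesis on the trajectory, $x_0\in\operatorname{int}S_{N+\nu}$. So there is $y\in S_\infty$ with $f(y)>f(x_0)$, and it has a successor $y^+\in S_\infty$. Suppose that $x_0$ had a successor $x^+\in\operatorname{int}_{S_\infty}S_N$. For small $t>0$ we would have $(1-t)x^++ty^+\in S_N$, hence $(1-t)x_0+ty\in S_{N+1}$. This contradicts the maximality of $x_0$. $\square$

**Remark 2.5.** Suitable $q$ and $e$ exist whenever $m<n$ and $\sigma<1$. For $\sigma=1$ they exist whenever $n>2m$: take $q$ orthogonal to $\mathcal M+\operatorname{im}B$ and $e=0$.

## 3. The minimal control horizon

This section uses one more assumption, under which $\mathcal E$, $S_k$ and $\Psi(S_k)$ are polytopes. The set $S_\infty$ need not be a polytope.

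**Assumption 3.1.** *The sets $\mathcal X$ and $\mathcal U$ are polytopes.*

**Definition 3.2 (Mobility index).** *The mobility index $\mu$ is the least $N$ such that, for all $e,e'\in\mathcal E$, there are $\varepsilon\in(0,1]$ and an admissible trajectory of length $N$ from $e$ to $e+\varepsilon(e'-e)$. If there is no such $N$, then $\mu:=\infty$.*

**Remark 3.3.** The property persists for larger $N$, by resting, and for smaller $\varepsilon$, by convexity. It suffices to check it for pairs of vertices $v_i,v_j$ of $\mathcal E$, which takes one linear program per pair. Indeed, take a common $\varepsilon$ for these pairs. If $e=\sum\alpha_iv_i$ and $e'=\sum\beta_jv_j$ are convex combinations, average the trajectories with weights $\alpha_i\beta_j$. In particular, one $\varepsilon$ works for all $e,e'$.

### 3.1. Asymptotic stability: preliminaries

We use the following form of Hoffman's bound.

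**Lemma 3.4 (Hoffman [11]).** *Let $P$ be a nonempty polytope and $\Pi$ a linear map. There is $C$ such that, for all $\bar w\in P$ and $b\in\Pi(P)$, some $w\in P$ satisfies $\Pi w=b$ and $\|w-\bar w\|\le C\|b-\Pi\bar w\|$.*

**Lemma 3.5 (Properties of the mobility index).**

1. *If $N<\nu$, then $\mathcal M\not\subseteq\mathcal R_N$. Consequently $\mu\ge\nu$.*
2. *If $\sigma<1$, then $\mu=\nu$ and $\mathcal E\subseteq\operatorname{int}S_\nu$.*
3. *If $\mu<\infty$, then $\mathcal E\subseteq\operatorname{int}_{S_\infty}S_{\mu+\nu}$. Moreover, every admissible trajectory that converges to a point of $\mathcal E$ starts in $S_\infty$.*

*Proof.* (1) We have $\mathcal R_{N+1}=\operatorname{im}B+(A-I)\mathcal R_N$, and $\mathcal M$ is the kernel of $x\mapsto(A-I)x \bmod \operatorname{im}B$. If $\mathcal M\subseteq\mathcal R_N$, it follows that

$$\dim\mathcal R_{N+1}=m+\dim\mathcal R_N-\dim\mathcal M=\dim\mathcal R_N.$$

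By controllability $\mathcal R_N=\mathbb R^n$, so $N\ge\nu$. If $\mu<\infty$, Definition 3.2 with $e=0$ gives $\mathcal M\subseteq\mathcal R_\mu$, hence $\mu\ge\nu$.

(2) This follows from (1), from (2.2) and from the sentence preceding (2.2).

(3) Let $e\in\mathcal E$. Taking $e'=0$ gives an admissible trajectory of length $\mu$ from $e$ to $(1-\varepsilon)e$. This point is strictly admissible, so it lies in $\operatorname{int}S_\nu$. Apply Lemma 3.4 to the admissible trajectories of length $\mu$, with $\Pi$ the initial state. Every state close enough to $e$ that starts such a trajectory also starts one ending in $S_\nu$, and hence lies in $S_{\mu+\nu}$. Both claims follow. $\square$

The next result is the core of the analysis. It applies to any polytopic invariant target, and its case $p=1$ corresponds to the one-step contractivity of [1, 2].

**Theorem 3.6 (Finite-time entry).** *Let $\Omega$ be a polytopic CIS and $D:=S_N(\Omega)$. Let $p\ge1$, and suppose that every point of $\Omega$ starts an admissible trajectory of length $p$ that stays in $\Omega$ and ends in $\operatorname{int}_D\Omega$. Consider the closed loop defined on $D$ by (2.3).*

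1. *If $p\le N$, every closed-loop trajectory enters $\Omega$. The entry time is bounded uniformly over initial states and choices of minimizers.*
2. *For any $p$, there is a state-dependent choice of minimizers under which every closed-loop trajectory enters $\Omega$.*

*Proof.* Shift an optimal trajectory and append an input that keeps its final state in $\Omega$. This input belongs to $\Psi(\Omega)$, so the new stage has zero cost. Thus every optimal first input $u$, with successor $x^+$, satisfies

$$x^+\in D,\qquad V(x^+)\le V(x)-\ell(x,u). \tag{3.1}$$

A *lifted trajectory* $w$ of length $k$ is an admissible trajectory together with points $x_j^a\in\Omega$ and $u_j^a\in\Psi(\Omega)$ for $0\le j<k$. Define

$$\Pi w:=\big(x_0,\ (x_j-x_j^a,\ u_j-u_j^a)_{0\le j<k}\big).$$

The cost of $w$ is $\sum_j(\|x_j-x_j^a\|_Q^2+\|u_j-u_j^a\|_R^2)$, which depends only on $\Pi w$. A trajectory that stays in $\Omega$ has a lift of zero cost.

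(1) Let $P$ be the polytope of lifted trajectories of length $p$ that end in $D$. Consider a closed-loop block $x(i),\dots,x(i+p)$ with accumulated cost

$$\Lambda:=\sum_{j=0}^{p-1}\ell(x(i+j),u(i+j)).$$

Taking nearest points as auxiliary variables gives $w\in P$ of cost $\Lambda$. For $\bar x\in\Omega$, let $\bar w\in P$ be the zero-cost lift of the trajectory from $\bar x$ given by the hypothesis. Lemma 3.4 provides $\tilde w\in P$ with

$$\Pi\tilde w=\Pi w,\qquad \|\tilde w-\bar w\|\le C\big(\|x(i)-\bar x\|+\sqrt\Lambda\big).$$

The final state of $\tilde w$ lies in $D$, and that of $\bar w$ lies in $\operatorname{int}_D\Omega$. Hence there is $\delta(\bar x)>0$ such that $\tilde w$ ends in $\Omega$ whenever $\|x(i)-\bar x\|$ and $\sqrt\Lambda$ are both less than $\delta(\bar x)$.

In that case $\tilde w$ starts at $x(i)$, costs $\Lambda$, and can be prolonged inside $\Omega$ to length $N$ at no cost. Therefore $V(x(i))\le\Lambda$. By (3.1),

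$$d_Q(x(i+p),\Omega)\le V(x(i+p))\le V(x(i))-\Lambda\le0,$$

so the actual closed-loop state $x(i+p)$ belongs to $\Omega$.

Finitely many of the open balls with centers $\bar x$ and radii $\delta(\bar x)$ cover a neighborhood of $\Omega$, and $d_Q(x(i),\Omega)\le\Lambda$. So there is $\Lambda_0>0$ such that every block with $\Lambda<\Lambda_0$ ends in $\Omega$. By (3.1), the costs of consecutive blocks add up to at most $N\max_{\mathcal X\times\mathcal U}\ell$. Such a block therefore occurs within a uniformly bounded time.

(2) Let $\bar x_0\in\Omega$, and prolong its trajectory from the hypothesis to an infinite admissible trajectory $(\bar x_j)$ in $\Omega$. Now let $P$ be the polytope of lifted trajectories of length $N$ that end in $\Omega$. Let $\bar w_j\in P$ be the zero-cost lift of $\bar x_j,\dots,\bar x_{j+N}$.

For $x\in D$, Lemma 3.4 applied to the initial state alone gives $V(x)\le C\|x-\bar x_j\|^2$. An optimal $w\in P$ from $x$ thus satisfies $\|\Pi w-\Pi\bar w_j\|\le C\|x-\bar x_j\|$. Applying the lemma again, now to $\Pi$, gives an equally optimal element of $P$ within $C\|x-\bar x_j\|$ of $\bar w_j$. So some optimal successor of $x$ satisfies

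$$\|x^+-\bar x_{j+1}\|\le C\|x-\bar x_j\|.$$

Since $\bar x_p\in\operatorname{int}_D\Omega$, every $x\in D$ close enough to $\bar x_0$ can reach $\Omega$ by $p$ optimal moves. By (3.1), every closed-loop trajectory has an accumulation point in $\Omega$. Hence every point of $D$ can reach $\Omega$ by finitely many optimal moves. At each state, choose the first move of a shortest such sequence. $\square$

For the controllable sets, the hypothesis of Theorem 3.6 only has to be checked at the equilibria.

**Lemma 3.7 (Crossing the layers).** *Let $k\ge1$ and $\Omega=S_{kN}$. If $N\ge\mu$, the hypothesis of Theorem 3.6 holds with $p=kN+\mu$. If $\mathcal E\subseteq\operatorname{int}_{S_\infty}S_N$, it holds with $p=N$.*

*Proof.* In the first case, steer the state to some $e\in\mathcal E$ in $kN$ steps, and then to $(1-\varepsilon)e$ in $\mu$ steps. The trajectory stays in $\Omega$ because $S_\mu\subseteq\Omega$. It ends in $\operatorname{int}S_\nu\subseteq\operatorname{int}\Omega$.

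In the second case, each point of $\Omega$ can be steered within $\Omega$, in $N$ steps, to some $z\in S_{(k-1)N}$. It remains to show that $z\in\operatorname{int}_D\Omega$, where $D=S_{(k+1)N}$. Take an admissible trajectory of length $(k-1)N$ from $z$ to some $e\in\mathcal E$. Apply Lemma 3.4 to the admissible trajectories of this length that end in $D$, with $\Pi$ the initial state. Since $D$ is a CIS, each of its points starts such a trajectory. Thus every $y\in D$ close enough to $z$ can be steered in $(k-1)N$ steps to a point of $D$ close to $e$. That point lies in $S_N$, so $y\in\Omega$. $\square$

For the inner mode we follow the usual MPCT argument [7, 8], with Hoffman's bound in place of strict admissibility.

**Lemma 3.8 (Convergence in $S_N$).** *Let $N\ge\mu$ and $x^*\in\mathcal E$. The closed loop of (2.4) leaves $S_N$ invariant, and $\|x(i)-x^*\|\le C\lambda^i\|x(0)-x^*\|$ on $S_N$ for some $\lambda\in(0,1)$.*

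*Proof.* Let $e$ be the optimal artificial equilibrium at $x\in S_N$. Shifting the optimal trajectory gives $x^+\in S_N$ and

$$J(x^+)\le J(x)-\|x-e\|_Q^2. \tag{3.2}$$

The square root of the cost in (2.4) is the norm of an affine function of the trajectory. By Lemma 3.4, $\sqrt J$ is therefore Lipschitz on $S_N$. Also $J(x^*)=0$ and $J(x)\ge\|x-e\|_Q^2+\|e-x^*\|_T^2$. So $J(x)$ lies between two positive multiples of $\|x-x^*\|^2$.

Let $0<t\le\varepsilon$, with $\varepsilon$ as in Remark 3.3. Apply Lemma 3.4 to the admissible trajectories of length $N$, with $\Pi$ the pair of endpoints. It gives a trajectory from $e$ to $e+t(x^*-e)$ within $Ct\|x^*-e\|$ of the one resting at $e$. Hence

$$J(e)\le\big(Ct^2+(1-t)^2\big)\|e-x^*\|_T^2\le\rho^2J(x),$$

where $\rho<1$ for a small fixed $t$, independently of $x$. It follows that

$$(1-\rho)\sqrt{J(x)}\le\sqrt{J(x)}-\sqrt{J(e)}\le C\|x-e\|.$$

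Together with (3.2), this gives $J(x^+)\le\lambda^2J(x)$ for some $\lambda\in(0,1)$. $\square$

### 3.2. Asymptotic stability: main theorem

**Theorem 3.9 (Minimal horizon).** *Let Assumptions 2.1 and 3.1 hold, and let $0<\sigma\le1$.*

1. *If $N<\mu$, there are a weight $T$ and distinct $e,x^*\in\mathcal E$ such that, for all $Q,R$, the closed loop starting at $e$ stays at $e$. If $N<\nu$, such $e,x^*$ exist for every $T$.*
2. *If $N\ge\mu$, then for all $Q,R$ there is a choice of minimizers in (2.3), independent of $T$ and $x^*$, with the following property. For all $T$ and $x^*\in\mathcal E$, every trajectory from $S_\infty$ enters $S_N$ in finite time and then converges exponentially to $x^*$.*
3. *If $N\ge\mu$ and $\mathcal E\subseteq\operatorname{int}_{S_\infty}S_N$, the conclusion of (2) holds for every choice of minimizers, and $x^*$ is asymptotically stable relative to $S_\infty$. Both conditions hold when $N\ge\mu+\nu$.*

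*In cases (2) and (3), no admissible controller steers a state outside $S_\infty$ asymptotically to $x^*$.*

*Proof.* (1) Choose $e,e'$ for which the property in Definition 3.2 fails, and put $h:=e'-e$. Let $F\ni e$ be the polytope of points of $\mathcal E$ that are admissibly reachable from $e$ in $N$ steps. The cone generated by $F-e$ is closed and does not contain $h$. So there is $q$ with $q^\top h>0$ and $q^\top(f-e)\le0$ for all $f\in F$. Take $x^*:=e'$ and

$$T:=\frac{qq^\top}{q^\top h}+I-\frac{hh^\top}{\|h\|^2}.$$

This matrix is positive definite and $Th=q$. For $f\in F$,

$$\|f-x^*\|_T^2=\|h\|_T^2-2q^\top(f-e)+\|f-e\|_T^2\ge\|e-x^*\|_T^2,$$

with equality only at $f=e$. Resting at $e$ is therefore the unique minimizer of (2.4).

If $N<\nu$ and $T$ is given, $\mathcal M\cap\mathcal R_N$ is a proper subspace of $\mathcal M$ by Lemma 3.5. Choose $x^*\in\mathcal E\setminus\{0\}$ that is $T$-orthogonal to it. The same computation applies with $e=0$ and $q=Tx^*$.

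(2) By Lemma 3.7 and Theorem 3.6(2), the minimizers in each layer $L_{kN}$ can be chosen so that the state enters $S_{kN}$. By (3.1), it never moves to a higher layer. Hence it reaches $S_N$, where Lemma 3.8 applies.

(3) Use Theorem 3.6(1) instead. Since $S_N$ is a neighborhood of $x^*$ in $S_\infty$, Lemma 3.8 also gives Lyapunov stability. The remaining claims are Lemma 3.5(3). $\square$

**Corollary 3.10 (Strictly admissible equilibria).** *Let Assumptions 2.1 and 3.1 hold and let $\sigma<1$. Fix any weights and any choice of minimizers. Every $x^*\in\mathcal E$ is asymptotically stable with the maximal domain of attraction $S_\infty$ if and only if $N\ge\nu$.*

*Proof.* Combine Lemma 3.5(2) with Theorem 3.9(1) and (3). $\square$

**Remark 3.11.** Covering all of $S_\infty$ may require infinitely many layers. If only $S_N,\dots,S_{KN}$ are stored, the convergence statements hold on $S_{(K+1)N}$.

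## 4. Illustrative examples

### 4.1. The quadrotor

The linearized quadrotor of [1, Section 4.2] consists of two chains of four integrators and two chains of two, with box constraints. We use a zero-order hold with the sampling time $0.2$ s of [1], put the origin at hover in the center of the position box, and take $\sigma=1$. Then $\nu=4$. One of the long chains is $\ddot\xi=-9.81\,\theta$, $\ddot\theta=u_3$, with

$$|\xi|\le6,\quad|\dot\xi|\le5,\quad|\theta|\le\pi/4,\quad|\dot\theta|\le3,\quad|u_3|\le0.5.$$

*Contractivity fails.* Choose $q\ne0$ supported on this chain and orthogonal to its input column and to the $\xi$-axis. In Proposition 2.4 we may take $e=0$ and keep the other three inputs at their hover values. For $N\le8$, integrating backwards over at most $1.6$ s gives

$$|\dot\theta|\le0.8,\quad|\theta|\le0.64,\quad|\dot\xi|<3.4,\quad|\xi|<1.4.$$

So $S_N$ is not contractive for any $N\le8$, including the horizon $N=5$ chosen in [1].

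*The controller works nevertheless.* Inputs proportional to $(1,-3,3,-1)$ move a long chain from rest to rest, covering the fractions $\frac1{24},\frac12,\frac{23}{24},1$ of the displacement. For a short chain, the inputs $(1,-1,0,0)$ give the fractions $\frac12,1,1,1$. At an equilibrium only the first state of each chain can be at a bound. Small multiples of these maneuvers therefore show that $\mu=4$.

A small maneuver from $e\in\mathcal X_s$ towards the origin has its inputs in $\operatorname{int}\mathcal U$ and its states $x_1,\dots,x_4$ in $\operatorname{int}\mathcal X$. For $x\in\mathcal X$ near $e$, it remains admissible after adding a four-step correction that cancels $x-e$. Thus $\mathcal X_s\subseteq\operatorname{int}_{\mathcal X}S_4$.

By Theorem 3.9, the unmodified controller of [1] stabilizes every setpoint from $S_\infty$, with any minimizers, exactly when $N\ge4$.

### 4.2. The harmonic oscillator

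It is known that a saturated equilibrium may be impossible to leave, as for $x^+=2x+u$ with $|u|\le1$ [7]. In that case $\mu=\infty$. The next example shows that $\mu$ can also be finite and arbitrarily large.

Sample $\ddot\xi+\xi=u$, $|u|\le1$, with a zero-order hold of period $\tau\in(0,\pi)$. With $\zeta=\xi+\mathrm i\dot\xi$ and $\omega=\exp(-\mathrm i\tau)$, the model is $\zeta^+=\omega\zeta+(1-\omega)u$. Let $\sigma=1$, and let $\mathcal X$ be any polytope with $\mathcal X_s=[-1,1]$ in its interior. Then $\nu=2$, whereas

$$\mu=\Big\lceil\frac{\pi}{2\tau}+\frac12\Big\rceil. \tag{4.1}$$

By Remark 3.3 and symmetry, it suffices to start at $\zeta_0=1$. Then

$$1-\zeta_N=\sum_{j=0}^{N-1}(1-\omega)\omega^j\,(1-u_{N-1-j}).$$

The coefficients $1-u_{N-1-j}$ are nonnegative, and $(1-\omega)\omega^j$ has argument $\frac\pi2-(j+\frac12)\tau$. If $N<\frac\pi{2\tau}+\frac12$, all these vectors have positive imaginary part, so the only trajectory ending at an equilibrium is the resting one. Otherwise their cone contains the positive real axis, and small coefficients give an admissible trajectory to an equilibrium $\zeta_N<1$. This proves (4.1).

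If $\frac\pi{2\tau}+\frac12$ is not an integer, the positive real axis is interior to the cone for $N\ge\mu$. Small changes of $\zeta_0$ can then be compensated. Together with (2.2), this gives $\mathcal X_s\subseteq\operatorname{int}S_\mu$, so Theorem 3.9(3) applies.

For $\tau=0.1$, the controller thus works for every $N\ge17$. For $N\le16$ it stays at $\zeta=1$, whatever the setpoint and the weights.

### 4.3. A convex constraint set that defeats every horizon $N\geq 3$

We now drop Assumption 3.1.

**Theorem 4.1 (Trapping in every layer).** *There is a system satisfying Assumption 2.1, with $n=6$, $\nu=2$ and $\mathcal U=[-1,1]^3$, for which the following holds for all $\sigma\in(0,1]$, all $N\ge3$ and all weights.*

1. *The set $S_N$ is contractive.*
2. *Every layer $L_{kN}$, $k\ge1$, contains a state whose closed-loop trajectory does not depend on the choice of minimizers, never leaves the layer, and converges to a cycle of period two.*

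The idea is to include a clock in the state. Leaving the layer requires a small detour, and each tick of the clock makes the detour much cheaper. The controller therefore postpones it forever.

**The system.** Write the state as $x=(z,z')$, with $z=(c,y)$ and $z'=(c',y')$ in $\mathbb R\times\mathbb R^2$. For $u=(a,v)\in[-1,1]\times[-1,1]^2$, the successor is

$$x^+=\big(z',\,(a-2c',\,v)\big).$$

This system is controllable with $\nu=2$. For $l\ge1$, put

$$s_l=(-1)^l,\qquad r_l=2^{-3^l},\qquad K_l=4^{l+4}/r_l,$$

$$\eta_l=(\cos2^{-l},\sin2^{-l}),\qquad g_l(y)=2^{2l+3}(1-\eta_l^\top y).$$

Note that $r_{l+1}=r_l^3$. Let $Y$ be the closed convex hull of the points $\pm\eta_l$. The set $\mathcal X$ is defined by $|c|,|c'|\le1$, by $y,y'\in Y$, and by

$$s_{l+1}c'-r_{l+1}-g_{l+1}(y')\ \ge\ s_lc-r_l-K_lg_l(y)\qquad\text{for all }l\ge1. \tag{4.2}$$

We refer to these inequalities by their index $l$.

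Every generator of $Y$ other than $\eta_l$ is at distance at least $2^{-l-2}$ from $\eta_l$, and $1-\eta_l^\top y=\|y-\eta_l\|^2/2$ for unit vectors $y$. By convexity,

$$2^l\|y-\eta_l\|\le g_l(y)\le4^{l+2}\qquad(y\in Y). \tag{4.3}$$

Hence the caps $\{y\in Y:g_l(y)\le r_l\}$ are pairwise disjoint and stay away from the origin. Moreover, given the other constraints, inequality $l$ holds automatically whenever $g_l(y)\ge r_l$.

Call $y\in Y$ *free* if $g_l(y)\ge r_l$ for all $l$. Points near the origin are free, so the compact convex set $\mathcal X$ has the origin in its interior. Let $\bar\eta_l$ be the point of the segment $[\eta_l,0]$ with $g_l(\bar\eta_l)=r_l$. It is also free.

Call $z\to z'$ a *move* if $(z,z')\in\mathcal X$ and $|c'+2c|\le1$. An admissible trajectory from $(z_{-1},z_0)\in\mathcal X$ is a sequence of moves $z_0\to z_1\to\cdots$, with states $x_j=(z_{j-1},z_j)$. Finally, define

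$$\gamma_1=\sigma/3,\qquad\gamma_{k+1}=(1+\gamma_k)/2.$$

This sequence increases strictly to $1$, and $\gamma_2>1/2$.

**Lemma 4.2.**

1. *If $(z,z')\in S_k$ and $k\ge1$, then $|c'|\le\gamma_k$.*
2. *If $(z,z')\in\mathcal X$, $y'$ is free, $k\ge2$ and $|c'|\le\gamma_k$, then $(z,z')\in S_k$.*
3. *If $y\in Y$, $g_l(y)<r_l$, $|c|,|c'|\le1$ and $|c+c'|\le r_l/2$, then $((c,y),(c',\bar\eta_{l+1}))\in\mathcal X$.*
4. *For $k\ge3$, the set $S_k$ is contractive and $\Psi(S_k)\supseteq[-1,1]\times Y$.*

*Proof.* (1) At an equilibrium, $c=c'=a/3$. So $x_k\in\mathcal E$ implies $|c_{k-1}|\le\gamma_1$. Now use $|c_j|\le(1+|c_{j+1}|)/2$ backwards.

(2) Starting from $z_0=z'$, choose moves to $z_j=(c_j,0)$ with $|c_j|\le\gamma_{k-j}$ for $1\le j\le k-1$. Then take $z_k=z_{k-1}$, which gives $x_k\in\mathcal E$.

(3) Only inequality $l$ needs checking. Its slack is at least $r_l/2-2r_{l+1}\ge0$.

(4) A point $(z_{-1},z_0)\in S_k$ has a move $z_0\to z_1$ with $|c_1|\le\gamma_{k-1}$. If $y_0$ is free, replace $y_1$ by $0$. The result is still a move, and by (2) all points of $\mathcal X$ near $(z_0,z_1)$ lie in $S_k$.

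Otherwise $g_l(y_0)<r_l$ for exactly one $l$. Replace $y_1$ by $\eta_{l+1}$, which minimizes $g_{l+1}$, so the result is again a move. Let $(z,z')\in\mathcal X$ be near $(z_0,z_1)$. Then $g_{l+1}(y')<r_{l+1}$. Let $c''$ be the point of $[-\gamma_{k-1},\gamma_{k-1}]$ closest to $-c'$. Then $|c'+c''|$ is small and $|c''+2c'|<1$. By (3), $z'\to(c'',\bar\eta_{l+2})$ is a move, and by (2) it leads to $S_{k-1}$. So $(z,z')\in S_k$.

In both cases $(z_0,z_1)\in\operatorname{int}_{\mathcal X}S_k\subseteq\operatorname{int}_{S_\infty}S_k$, which proves contractivity.

An input $(a,v)\in[-1,1]\times Y$ takes $(0,(a/2,0))\in S_2$ to $((a/2,0),(0,v))$. The latter state lies in $S_2$ if $v$ is free, and in $S_3$ otherwise, by (3) and (2). This proves the last claim. $\square$

*Proof of Theorem 4.1.* Claim (1) is Lemma 4.2(4). For (2), fix $\Omega=S_{kN}$ and $\gamma=\gamma_{kN}$. By the same lemma, the input term of (2.3) vanishes on all admissible trajectories. The function $d:=d_Q(\cdot,\Omega)^{1/2}$ is convex and Lipschitz. By Lemma 4.2(1), there is $\kappa>0$ with $d(z,z')\ge\kappa(|c'|-\gamma)$.

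Below, $l$ is large and all implied constants are independent of $l$. Put

$$\hat z_l:=(s_l(\gamma+r_l),\eta_l),\qquad\hat x_l:=(\hat z_{l-1},\hat z_l).$$

Then $\hat z_{l-1}\to\hat z_l$ is a move, with equality in inequality $l-1$, and $\hat x_l\notin\Omega$. We show that $\hat x_{l-1}\in L_{kN}$ and that its only optimal successor is $\hat x_l$.

*Step 1: a point very close to $\Omega$.* We claim that

$$d\big(\hat z_{l-1},(s_l\gamma,\eta_l)\big)=o(r_l). \tag{4.4}$$

Replace $\eta_l$ by $\bar\eta_l$. Replace $\eta_{l-1}$ by the point $y\in[\eta_{l-1},0]$ with $K_{l-1}g_{l-1}(y)=2r_l$. By (4.3), both displacements are $o(r_l)$. The resulting state satisfies inequality $l-1$ with equality and the others automatically. It lies in $\Omega$ by Lemma 4.2(2).

*Step 2: the price of deviating.* Let $z_0=\hat z_{l-1}\to z_1$ be any move, and put $t:=s_lc_1-\gamma-r_l$. Inequality $l-1$ and (4.3) give

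$$t\ge g_l(y_1)\ge2^l\|y_1-\eta_l\|. \tag{4.5}$$

In particular, $t\ge0$ and $\|z_1-\hat z_l\|\le2t$. The convex function

$$h(b):=d\big(\hat z_{l-1},(s_l(\gamma+r_l+b),\eta_l)\big)$$

satisfies $h(-r_l)=o(r_l)$ and $h(0)=d(\hat x_l)\ge\kappa r_l$. Therefore $h(t)\ge h(0)+(\kappa-o(1))t$. By (4.5), replacing $\eta_l$ by $y_1$ changes the distance by $O(2^{-l}t)$. So $d(z_0,z_1)\ge d(\hat x_l)+\kappa t/2$, and

$$d(z_0,z_1)^2\ge d(\hat x_l)^2+\kappa^2r_lt. \tag{4.6}$$

*Step 3: a postponed exit.* For a plan $\mathbf z=(z_1,\dots,z_N)$, define

$$H(\mathbf z):=\Big(\sum_{j=2}^{N-1}d(z_{j-1},z_j)^2\Big)^{1/2}.$$

This function is convex and Lipschitz. The cost of the plan from $\hat x_{l-1}$ is $d(\hat x_{l-1})^2+d(z_0,z_1)^2+H(\mathbf z)^2$. Take

$$z_1^\sharp=\hat z_l,\qquad z_2^\sharp=\big(s_{l+1}(\gamma+3r_{l+1}),\bar\eta_{l+1}\big).$$

Then $z_1^\sharp\to z_2^\sharp$ is a move, with slack $r_{l+1}$ in inequality $l$. By Lemma 4.2(2), $(z_1^\sharp,z_2^\sharp)\in S_{kN+1}$, so the plan can be completed inside $\Omega$ from time $3$ on. Since $N\ge3$, this gives a feasible plan $\mathbf z^\sharp$ and shows that $\hat x_{l-1}\in L_{kN}$. By (4.4) with $l+1$ in place of $l$,

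$$H(\mathbf z^\sharp)=O(r_{l+1}).$$

*Step 4: postponing is optimal.* Let $\mathbf z$ be an optimal plan, and suppose that its first move has $t>0$. Comparing it with $\mathbf z^\sharp$ and using (4.6) gives

$$\kappa^2r_lt+H(\mathbf z)^2\le H(\mathbf z^\sharp)^2.$$

Hence $H(\mathbf z)=O(r_{l+1})$ and $t=O(r_l^5)$. In particular, $\alpha:=K_lt/r_{l+1}=O(4^lr_l)$ is at most $1$. Define

$$\tilde z_1:=\hat z_l,\qquad\tilde z_j:=(1-\alpha)z_j+\alpha z_j^\sharp\quad(j\ge2).$$

We check that $\tilde{\mathbf z}$ is feasible. The left side of inequality $l$ is affine in $z'$. It is at least $\gamma-K_lt$ at $z_2$, by (4.5), and it equals $\gamma+r_{l+1}$ at $z_2^\sharp$. So it is at least $\gamma$ at $\tilde z_2$, which is what inequality $l$ requires of $(\hat z_l,\tilde z_2)$. The other inequalities hold automatically for this pair.

It also follows that $\gamma\le s_{l+1}\tilde c_2\le1$, so $|\tilde c_2+2\tilde c_1|\le1$ once $\gamma+2r_l\le1$. The later moves and the terminal constraint hold by convexity, because $N\ge3$.

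The plan $\tilde{\mathbf z}$ differs from $(1-\alpha)\mathbf z+\alpha\mathbf z^\sharp$ only in its first entry, by at most $2t$. Therefore

$$H(\tilde{\mathbf z})\le H(\mathbf z)+\alpha H(\mathbf z^\sharp)+O(t)=H(\mathbf z)+O(K_lt).$$

Since $K_lt\le r_{l+1}$ and $K_lr_{l+1}=4^{l+4}r_l^2=o(r_l)$,

$$H(\tilde{\mathbf z})^2\le H(\mathbf z)^2+O(K_lr_{l+1}t)=H(\mathbf z)^2+o(r_l)\,t.$$

By (4.6), the first move of $\tilde{\mathbf z}$ saves at least $\kappa^2r_lt$. So $\tilde{\mathbf z}$ is strictly cheaper than $\mathbf z$, a contradiction. Thus $t=0$ and $z_1=\hat z_l$.

For large $l_0$, the closed loop from $\hat x_{l_0}$ is therefore $x(i)=\hat x_{l_0+i}$. It stays in $L_{kN}$ and converges to the cycle in which $(c,c')$ alternates between $(\gamma,-\gamma)$ and $(-\gamma,\gamma)$, with $y=y'=(1,0)$. $\square$

**Remark 4.3.** For $\sigma=1$ this system satisfies all the hypotheses of [1, Lemma 3.7 and Theorem 3.8]. The step that fails is in the proof of [1, Lemma 2.5], where $x\mapsto Ax+Bu$, for fixed $u$, is treated as a map from $S_\infty$ to itself. An input that is admissible at one state need not be close to any input that is admissible at a nearby state. For polytopes, Lemma 3.4 supplies the missing continuity.

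## 5. Conclusions

For polytopic constraints and strictly admissible equilibria, the layered set-based MPC attains the maximal domain of attraction for all setpoints exactly when its horizon reaches the controllability index. No contractivity is needed. When boundary equilibria are allowed, the threshold is the mobility index, which is $4$ for the quadrotor and about a quarter of a period for the harmonic oscillator. For general compact convex constraints, neither contractivity nor a long horizon guarantees convergence.

One case is not settled. For $\sigma=1$ and $\mu\le N<\mu+\nu$, if $\mathcal E\not\subseteq\operatorname{int}_{S_\infty}S_N$, convergence has been proved only for a suitable choice of minimizers.
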